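# From Context Refinement to an Exchange Law for Absence

Claude

*Autonomous unpublished manuscript*

### Comparing and designing nested histories of omissions

## Abstract

A learner who never hears an expression gains evidence that it is prohibited. Zhao proved that dividing these omissions among more contexts cannot weaken the evidence, whatever the distribution of usage rates. Contexts, however, lie inside other contexts. How much of the evidence in one nested history is another history guaranteed to supply? We determine this exchange rate at every depth, as the value of a linear program of polynomial size. Splitting a context is safe under all models exactly when every part keeps the composition of the whole, and other splits can lose almost all the evidence. Given limits on the number of contexts at each level, one allocation is best under all models exactly when the limits satisfy a divisibility condition. For arbitrary limits, an explicit allocation retains at least the fraction $\log 2\approx0.693$ of the best attainable evidence under every model, and no larger constant works at all depths. Finally, assuming stochastically ordered rates makes every split safe, yet makes the comparison of two histories coNP-hard with only two levels of context. These results also characterize the tree domination order of Pemantle and Peres and answer their question about its monotone version.

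**Keywords:** indirect negative evidence; context diversity; hierarchical Bayesian inference; tree domination; minimax design.

## 1. Introduction

English speakers say *She donated the books to the library* but avoid *She donated the library the books*. Suppose two learners have failed to hear the second form on equally many occasions. One heard several families from a single community. The other heard one family at length in one community, and several families briefly in a second. Neither knows how usage varies between families or communities. Can we still say which learner has the stronger evidence, or by how much one can fall behind the other?

Zhao [1] measures such evidence by the negative log probability of the omissions, given that the expression is permitted. For one level of contexts, the context-refinement inequality in [1] shows that splitting a context never reduces this quantity, for any distribution of local rates. The corpus data in that paper have a further level: occasions belong to eleven families, which belong to six corpora. This suggests asking what can be guaranteed when contexts are nested.

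The closest earlier work concerns percolation on trees. Pemantle and Peres [2] say that one tree dominates another if, under independent random labels, it is always at least as likely to contain a path with a prescribed property. They characterized domination at height two and when the dominating tree is spherically symmetric, and left the general case open (see also [3]). They showed by example that splitting can fail at height three, noted that it succeeds for monotone properties, and asked whether the monotone order is more tractable. Separately, Kopparty and Rossman [4] reduced inequalities between graph homomorphism counts to linear programs. Behague and colleagues [5, Theorem 2.15] used this approach to characterize a density order on unrooted forests by fractional packings of homomorphisms.

We study the smallest ratio that any hierarchical model can produce between the evidence in two histories. Proposition 1 computes it by adapting the packing and duality method of [4, 5] to rooted trees with level-dependent transitions, using Hölder's inequality level by level as in [2]. We then classify the safe regroupings of contexts, determine when a best allocation exists, and find the sharp guarantee available when it does not. A separate argument shows that the monotone order is computationally hard. Section 2 states the results, and Supplements S1–S5 complete the proofs.

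## 2. Theory

### 2.1 Nested allocations and their omission likelihoods

An **allocation** of height $d\ge1$ is a finite rooted tree $T$ whose leaves all have depth $d$. The root $o$ is the language environment, the leaves are observation occasions, and the other vertices are contexts. We write $T_k$ for the vertices at depth $k$, and $N_l(v)$ for the number of depth-$l$ vertices at or below $v$. When $d=3$, we call the levels corpora, families, and occasions.

A **hierarchy** consists of measurable state spaces $E_0,\dots,E_d$, with $E_d=\{0,1\}$, a law for the root state, and Markov kernels $K_k$ from $E_{k-1}$ to $E_k$. Given the states above depth $k$, each vertex at depth $k$ independently draws its state from $K_k(y,\cdot)$, where $y$ is its parent's state. A leaf in state $0$ is an omission.

The hierarchy is **anchored** if the root state is fixed. It is a **rate hierarchy** if all states lie in $[0,1]$ and $K_k(y,\cdot)$ has mean $y$. The shared-mean Beta model of [1] is a rate hierarchy of height two.

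Let $L_T$ be the probability that every leaf is an omission, and let $I_T=-\log L_T$. As in [1], this history lowers the log odds of permission by $I_T$. If $f_v(y)$ is the probability of complete absence at or below $v$, given that $v$ has state $y$, then

$$
f_v=\mathbf 1_{\{0\}}\ \text{ at a leaf},\qquad f_v=\prod_{v'\text{ child of }v}Kf_{v'}\ \text{ otherwise}. \tag{1}
$$

Here $K$ is the kernel of the appropriate level. For allocations of equal height, we write $T\succeq S$ if $I_T\ge I_S$ in every hierarchy.

### 2.2 An exchange law for two histories

To compare two histories, we let the contexts of $T$ stand in fractionally for those of $S$. A **transfer** assigns a weight $x(s,t)\ge0$ to each pair $s\in S_k$, $t\in T_k$, for $0\le k\le d$, subject to

$$
\sum_{t'\text{ child of }t}x(s',t')=x(s,t)\qquad\text{for every child }s'\text{ of }s, \tag{2}
$$

$$
\sum_{s\in S_k}x(s,t)\le1\qquad\text{for every }t\in T_k,\ k\ge1. \tag{3}
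$$

When $t$ stands in for $s$, Equation (2) requires its children to stand in for every child of $s$. Equation (3) prevents any context or occasion from being used more than once in total. The **value** of a transfer is $x(o,o)$, and $\rho(S,T)$ denotes the largest value. The transfers form a bounded rational polytope with $O(|S||T|)$ variables and constraints, so $\rho$ is rational and computable in polynomial time.

**Proposition 1 (exchange law).** For any allocations $S,T$ of the same height,

$$
\boxed{\ \inf_{\text{anchored hierarchies}}\frac{I_T}{I_S}=\rho(S,T),\qquad \inf_{\text{all hierarchies}}\frac{I_T}{I_S}=\min\{1,\rho(S,T)\}.\ } \tag{4}
$$

The infima range over hierarchies with $0<I_S<\infty$. They are unchanged if we allow only rate hierarchies with finitely many states. Moreover, $T\succeq S$ if and only if $\rho(S,T)\ge1$.

The proof is in Supplement S1. The relation $\succeq$ is the domination order of [2]: a path's label history can serve as its state, and every anchored hierarchy with finitely many states can be generated from independent uniform labels. Proposition 1 therefore characterizes that order at every height.

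We will use two consequences of the constraints. Iterating (2), and then summing (3) over the depth-$l$ descendants of $t$, gives

$$
\sum_{t\in T_k}x(s,t)=x(o,o),\qquad \sum_{s\in S_k}x(s,t)N_l(s)\le N_l(t)\quad(l>k). \tag{5}
$$

### 2.3 When regrouping contexts is safe

Let $s_1,\dots,s_m$ be sibling contexts in $S$. Form $T$ by pooling their children, with all their descendants, and redistributing them among new sibling contexts $t_1,\dots,t_r$. The **composition** of a context is the vector counting its child subtrees of each isomorphism type. For a corpus, it counts the families of each size. Let $a_i$ and $b_j$ be the compositions of $s_i$ and $t_j$.

**Proposition 2 (regrouping).** We have $T\succeq S$ if and only if some nonnegative matrix $P$ satisfies

$$
\sum_jP_{ij}=1,\qquad \sum_iP_{ij}\le1,\qquad b_j=\sum_iP_{ij}a_i. \tag{6}
$$

In particular, splitting one context gives $T\succeq S$ if and only if the composition of every part is proportional to that of the original context.

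Condition (6) is a multivariate form of majorization, and the proof is in Supplement S2. In the lowest contexts, every child is a single occasion, so proportionality is automatic. This is why the refinement inequality of [1] needs no further condition.

### 2.4 When one allocation is best for every hierarchy

Suppose that experience is limited by integers $1\le n_1\le\dots\le n_d$. Call $T$ **admissible** if $|T_k|\le n_k$ for all $k\ge1$. An admissible $T$ is **uniformly best** if $T\succeq S$ for every admissible $S$. Theorem 1 and Proposition 6 of [2] supply such an allocation when each limit divides the next, and when $d=2$.

**Proposition 3 (uniformly best allocations).** Let $j$ be the first index with $n_j=n_d$. A uniformly best allocation exists if and only if $n_k$ divides $n_l$ whenever $1\le k\le j-2$ and $k<l\le d$.

Thus, when the limits increase strictly, a remainder can be tolerated only at the last step. At any higher level, being best against all competitors forces all contexts to be equally large (Supplement S3).

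### 2.5 One allocation always retains the fraction log 2

When the divisibility condition fails, the best allocation depends on the hierarchy. We ask how much evidence must be given up if the allocation is chosen first.

**Proposition 4 (sharp universal guarantee).** For any limits $n_1\le\dots\le n_d$, there is an admissible $T$ such that, in every hierarchy,

$$
I_T\ge(\log2)\max_{S\text{ admissible}}I_S. \tag{7}
$$

No larger constant works for all depths and limits. Specifically, if $4$ divides $d$ and $n_k=k$, then for every admissible $T$ some admissible $S$ has $\rho(S,T)\le\log2+8/d$.

The construction uses the logarithmic subdivision of a circle due to de Bruijn and Erdős [6]. Label the vertices at depth $k\ge1$ by $n_k,\dots,2n_k-1$. For $k\ge2$, find the parent of a vertex by deleting final binary digits from its label until the result is below $2n_{k-1}$. We call this the **prefix allocation**.

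Give label $i$ the weight $w(i)=\log(1+1/i)$. The set $\{n+1,\dots,2n+1\}$ arises from $\{n,\dots,2n-1\}$ by replacing $n$ with $2n$ and $2n+1$, and

$$
w(n)=w(2n)+w(2n+1).
$$

Every context therefore has children whose weights sum to its own. Each level has total weight $\log2$, which we assign to the root, and weights at depth $k$ are at most $1/n_k$. Hence $x(s,t)=w(t)$ is a transfer of value $\log2$ for every admissible $S$, and Proposition 1 gives (7). Supplement S4 proves sharpness.

### 2.6 Ordered rates restore refinement but make comparison hard

Call a rate hierarchy **monotone** if each $K_k(y,\cdot)$ is stochastically increasing in $y$. Nested Beta distributions with a fixed concentration at each level are examples. In a monotone hierarchy every $f_v$ is nonincreasing, and Chebyshev's inequality $K(fg)\ge(Kf)(Kg)$ shows that every split is safe. The corresponding observation appears in [2].

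At height two, every anchored rate hierarchy is monotone, so the assumption does not change the order. One more level changes the situation.

**Proposition 5 (hardness of monotone comparison).** Given allocations $S,T$ of height three, it is coNP-hard to decide whether $I_T\ge I_S$ in every monotone hierarchy. This holds even when $S$ and $T$ group the same families into the same number of corpora. It also holds for domination with respect to upwardly closed sets in the sense of [2].

Supplement S5 gives a reduction from maximum cut. Unless $\mathrm P=\mathrm{NP}$, the answer to the tractability question in [2] is therefore negative: the unrestricted order can be decided in polynomial time, and the monotone order cannot.

## 3. Methods

We illustrate the theory with exact calculations. Exchange rates are bounded above by (5) and below by explicit transfers. For a family whose rate is $\operatorname{Beta}(a,b)$, the probability of $n$ omissions is $B(a,b+n)/B(a,b)$. No simulations or new data are used.

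## 4. Results

### 4.1 Splitting can weaken the evidence from three omissions

Suppose corpora are independently of two equally likely kinds, with family rates drawn from $\operatorname{Beta}(\tfrac12,\tfrac12)$ or $\operatorname{Beta}(4,5)$. The probabilities of one and two omissions in a family are $(\tfrac12,\tfrac38)$ for the first kind and $(\tfrac59,\tfrac13)$ for the second. Observe one family once and another twice. If they share a corpus ($S$) or belong to separate corpora ($T$), then

$$
L_S=\frac12\left(\frac3{16}+\frac5{27}\right)=\frac{322}{1728},\qquad L_T=\frac{19}{36}\cdot\frac{17}{48}=\frac{323}{1728}.
$$

The more diverse history carries less evidence. The failure found in [2] thus occurs with Beta rates once corpora can differ in concentration.

### 4.2 The loss can be almost complete

Let $S$ have one corpus, containing one family observed $n^2$ times and $n$ families observed once. Let $T$ move the long-observed family to its own corpus.

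By (5), the weight on that corpus is at most $1/(n+1)$, from counting families. The weight on the other corpus is at most $n/(n^2+n)$, from counting occasions. Dividing these weights equally among children satisfies (2) and (3), so

$$
\rho(S,T)=\frac2{n+1}.
$$

A single split, with no change in the families or occasions, can retain an arbitrarily small fraction of the evidence.

### 4.3 Six corpora and eleven families admit no uniformly best design

Take the numbers of sources in [1] as limits, with any limit $n_3>11$ on occasions. Since $6$ does not divide $11$, Proposition 3 excludes a uniformly best allocation.

For $n_3=176$, the prefix allocation has five corpora with two families and one corpus with a single family. Each family is observed sixteen times. In the argument of Section 2.5, we may give the paired families weight $1/12$ and the remaining family weight $1/11$. For these limits, the guarantee improves to $61/66$.

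## 5. Discussion

### 5.1 Why nesting changes the value of diversity

With one level of contexts, a low rate explains long and short silences alike. With two levels, explanations can compete. A corpus with very unequal families can explain one long silence well, while a corpus with uniformly modest use can explain many brief ones. Keeping both patterns in one corpus forces a single explanation to cover them, and splitting lets each have its own. Proposition 2 shows that only proportional splits exclude this possibility.

### 5.2 Consequences for design and remaining questions

An experiment on context diversity can use proportional splits to obtain a prediction that does not depend on the learner's hierarchy. Disproportionate splits serve a different purpose. Within this framework, weaker restriction after such a split would rule out every monotone hierarchy.

Our sharpness results concern whole classes of models. We have not determined the best constant in (7) at each fixed height, or within the monotone class. Proposition 5 also leaves open the complexity of comparison within the Beta family.

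## 6. Conclusion

The evidence that one nested history guarantees relative to another can be computed from the two allocations alone. This exchange law identifies the safe regroupings and the limits under which a uniformly best design exists. For all other limits, one design still secures the fraction $\log2$ of the evidence available to a designer who knows the hierarchy.

---

# Supplement

## S1. Why transfers determine the exchange rate

**Lower bound.** Fix a transfer $x$ and a hierarchy, and use the convention $0^0=1$. We claim that, pointwise on $E_k$,

$$
f_t\le\prod_{s\in S_k}f_s^{\,x(s,t)}\qquad(t\in T_k). \tag{8}
$$

This holds at depth $d$, where every function is $\mathbf 1_{\{0\}}$. Suppose it holds at depth $k+1$. By (3), the exponents for a child $t'$ of $t$ sum to at most one. Hölder's inequality therefore gives

$$
Kf_{t'}\le\prod_{s'\in S_{k+1}}(Kf_{s'})^{x(s',t')}.
$$

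Multiply over the children $t'$. By (2), the total exponent of $Kf_{s'}$ is $x(s,t)$, where $s$ is the parent of $s'$. Equation (1) now gives (8) at depth $k$.

For an optimal transfer, (8) at the root gives $L_T\le L_S^{\rho}$ in every anchored hierarchy. For a random root state, put $\sigma=\min\{1,\rho\}$. Since $z^\rho\le z^\sigma$ on $[0,1]$, Jensen's inequality gives $L_T\le L_S^\sigma$.

**Tracking hierarchies.** A *folding* $\phi:S\to U$ between allocations of equal height maps the root to the root, and children of $s$ to children of $\phi(s)$. It need not be injective, so one always exists.

Choose $p_u>0$ for the nonroot vertices of $U$, with sum less than one over each set of siblings. The *tracking hierarchy* on $U$ starts in state $o$. A child of a vertex in state $u$ takes state $u'$ with probability $p_{u'}$, for each child $u'$ of $u$. Otherwise it takes an absorbing state $*$. At the last level, $*$ is recorded as $1$ and all other states as $0$.

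Complete absence occurs exactly when no vertex has state $*$. Hence, for every allocation $S$ of the same height,

$$
L_S=\sum_{\phi:S\to U}\ \prod_{s\ne o}p_{\phi(s)}\ \in(0,1). \tag{9}
$$

**Upper bound.** Let $\rho'$ be the maximum of $\sum_\phi\lambda_\phi$ over nonnegative weights on foldings $S\to T$, subject to

$$
\sum_\phi\lambda_\phi|\phi^{-1}(t)|\le1\qquad(t\ne o).
$$

Such weights give a transfer $x(s,t)=\sum_{\phi(s)=t}\lambda_\phi$, so $\rho'\le\rho$. Linear programming duality supplies costs $c_t\ge0$ with

$$
\sum_{t\ne o}c_t=\rho',\qquad \sum_{s\ne o}c_{\phi(s)}\ge1\quad\text{for every folding }\phi.
$$

Put $a=1/(2|T|)$. For $0<\varepsilon<1$, take a tracking hierarchy on $T$ with $p_t\in[a\varepsilon^{c_t},2a\varepsilon^{c_t}]$. By (9), $L_S\le C\varepsilon$, where $C$ is the number of foldings. The identity folding gives $L_T\ge a^{|T|}\varepsilon^{\rho'}$. Thus

$$
\limsup_{\varepsilon\to0}\frac{I_T}{I_S}\le\rho'\le\rho. \tag{10}
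$$

**Realization by rates.** Let $r(t)$ be the probability that a single occasion below a vertex in state $t$ produces the target, and let $r(*)=1$. At a depth $k<d$, the quantities $1-r(t)$ are nonconstant polynomials in disjoint sets of the variables $p$. A generic choice within the stated intervals makes them distinct, and they are all positive. We may therefore relabel the states by their rates. The tower property makes the result a rate hierarchy.

Finally, let the root be $0$ or $1$ with equal probability, and let every vertex copy its parent. This rate hierarchy has $I_S=I_T=\log2$, so the second infimum in (4) is at most one. Together with (10) and the lower bounds, this proves Proposition 1. $\square$

## S2. How regrouping changes the evidence

For a child $v$ with subtree type $\tau$, write $g_\tau=Kf_v$. Then $f_{s_i}=\prod_\tau g_\tau^{a_{i\tau}}$ and $f_{t_j}=\prod_\tau g_\tau^{b_{j\tau}}$.

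**Sufficiency.** Under (6), $f_{t_j}=\prod_if_{s_i}^{P_{ij}}$. Hölder's inequality gives $Kf_{t_j}\le\prod_i(Kf_{s_i})^{P_{ij}}$, and hence $\prod_jKf_{t_j}\le\prod_iKf_{s_i}$. Recursion (1) carries this inequality to the root.

**Necessity.** First, two allocations $F,G$ with equal likelihoods in every tracking hierarchy are isomorphic. To see this, track $G$. The polynomials (9) for $F$ and $G$ agree on an open set, so both contain the monomial $\prod_{u\ne o}p_u$. There is therefore a bijective folding $F\to G$, which is an isomorphism.

Now suppose $T\succeq S$, and let the regrouped contexts have depth $k$. Let $S'$ consist of a root with children $s_i$ and their descendants, and define $T'$ likewise from the $t_j$. Precede any tracking hierarchy of height $d-k+1$ by $k-1$ deterministic levels. Then $L_S=CL_{S'}$ and $L_T=CL_{T'}$ with the same $C>0$. Thus $L_{T'}\le L_{S'}$ in all tracking hierarchies, and (10) implies $\rho(S',T')\ge1$.

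Scale a rational optimal transfer to have value one, and put $P_{ij}=x(s_i,t_j)$. The first two conditions in (6) hold. By (8),

$$
f_{t_j}\le\prod_if_{s_i}^{P_{ij}}.
$$

Evaluate this with a deterministic first level, followed by any tracking hierarchy of height $d-k$. All factors are positive. The products over $j$ of the two sides are equal, because $\sum_jb_j=\sum_ia_i$. Every one of these inequalities is therefore an equality.

Let $q$ be a common denominator of the $P_{ij}$. The allocations whose roots have compositions $qb_j$ and $q\sum_iP_{ij}a_i$ have equal likelihoods in every tracking hierarchy. They are isomorphic, which gives the last condition in (6). $\square$

## S3. Why a uniformly best allocation requires divisibility

For $0\le k<d$, let $S^{(k)}$ be an allocation with one vertex at each depth up to $k$, and exactly $n_l$ vertices at each depth $l>k$. It is admissible. Given a transfer for $(S^{(k)},T)$, write $p_t=x(s,t)$, where $s$ is the unique vertex of $S^{(k)}$ at depth $k$. Equation (5) becomes

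$$
\sum_{t\in T_k}p_t=x(o,o),\qquad n_lp_t\le N_l(t)\quad(l>k). \tag{11}
$$

**Necessity.** Let $T$ be uniformly best. Every admissible $S$ then has a transfer of value one. Summing the inequalities in (11), and using $|T_l|\le n_l$, shows that

$$
|T_l|=n_l,\qquad N_l(t)=n_lp_t\quad(t\in T_k,\ l>k). \tag{12}
$$

The case $k=0$ shows that $T$ meets every limit exactly.

Fix $1\le k\le j-2$. Choose an admissible $S$ with $n_k$ vertices at depth $k$ and $n_d$ leaves, divided among those vertices as evenly as possible. By (3) and (5), a transfer of value one is doubly stochastic on $S_k\times T_k$. The inequalities in (5) with $l=d$ are equalities, since both sides sum to $n_d$. Each $N_d(t)$ is thus an average of the $N_d(s)$, so the numbers $N_d(t)$ differ by at most one.

If $p_t>p_{t'}$ in (12), then $n_{k+1}(p_t-p_{t'})$ is a positive integer. Since $n_d>n_{k+1}$, we obtain $N_d(t)-N_d(t')>1$, a contradiction. Hence every $p_t$ equals $1/n_k$, and (12) shows that $n_k$ divides $n_l$ for all $l>k$.

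**Sufficiency.** If $j=1$, take $n_1$ paths joined at the root, with $x(o,o)=1$ and $x(s,t)=1/n_1$ elsewhere.

For $j\ge2$, put $n_0=1$ and $m=n_{j-2}$. Give every vertex at depth $k\le j-2$ exactly $n_{k+1}/n_k$ children. Depth $j-1$ then consists of $m$ blocks of siblings. Within each block, distribute $n_j/m$ children as evenly as possible, using the same pattern in every block. Below depth $j$, continue by paths. The numbers $b_t=N_j(t)$, for $t\in T_{j-1}$, are positive, differ by at most one, and sum to $n_j$.

Given an admissible $S$, list the numbers $N_d(s)$ for $s\in S_{j-1}$. Pad the list with zeros to length $n_{j-1}$, and increase an entry if needed to make the sum $n_j$. The resulting integer vector $a$ majorizes the balanced vector $b$. By the Hardy–Littlewood–Pólya theorem [7], there is a doubly stochastic $P$ with $b_t=\sum_sP_{st}a_s$. Averaging $P$ over cyclic shifts of the $m$ blocks of columns preserves this identity and gives each row mass $1/m$ in each block.

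Write $\bar s,\bar t$ for ancestors at depth $j-1$, and define at depth $k$

$$
x(s,t)=\begin{cases}1/n_k,&k\le j-2,\\ P_{st},&k=j-1,\\ P_{\bar s\bar t}/b_{\bar t},&k\ge j.\end{cases}
$$

Equation (2) holds by construction. Equation (3) is immediate for $k<j$, and follows from $N_k(\bar s)\le a_{\bar s}$ for $k\ge j$. The value is one, so $T\succeq S$. $\square$

## S4. Why the constant log 2 cannot be improved

Let $d=4N$ and $n_k=k$, and let $T$ be admissible. The $N$ nonnegative integers $|T_{n+1}|-|T_n|$, for $N\le n<2N$, sum to at most $2N-1$. Choose $n$ in this range for which the increment is at most one, and put $m=|T_n|\le n$.

Take $S=S^{(n)}$ and an optimal transfer. By (11),

$$
\rho(S,T)=\sum_{t\in T_n}p_t,\qquad p_t\le N_l(t)/l\quad(n<l\le d).
$$

Let $\tau_t$ be the largest $l\in[n,d]$ with $N_l(t)=1$. If $\tau_t>n$, then $p_t\le1/\tau_t$. By the choice of $n$, at most one vertex has $\tau_t=n$, and it has exactly two children. For that vertex, $p_t\le2/(n+1)\le1/\tau_t+1/n$.

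Order these depths as $\tau_{(1)}\le\dots\le\tau_{(m)}$. If $\tau_{(i)}<d$, then depth $\tau_{(i)}+1$ has at least $m+i$ vertices, so admissibility gives $\tau_{(i)}\ge m+i-1$. The same bound holds if $\tau_{(i)}=d$, because $d\ge2n$. Hence

$$
\rho(S,T)\le\frac1n+\sum_{i=m}^{2m-1}\frac1{\max\{n,i\}}.
$$

When $m<n$, increasing $m$ by one removes a term $1/n$ from the sum and adds two terms, each at least $1/(2n)$. The sum is therefore largest at $m=n$, and

$$
\rho(S,T)\le\frac1n+\sum_{i=n}^{2n-1}\frac1i\le\log2+\frac2n\le\log2+\frac8d.
$$

By Proposition 1, no constant larger than $\log2$ can hold in (7) at all depths. $\square$

## S5. How monotone comparison encodes maximum cut

Given a graph $G$ on $\{1,\dots,n\}$ and an integer $1\le c\le|E(G)|$, deciding whether some cut has more than $c$ edges is NP-complete [8]. We construct $S,T$ such that $L_T\le L_S$ in every monotone hierarchy if and only if there is no such cut.

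### S5.1 The two allocations

Families will have sizes $1,\dots,M$, where $M=2n+1$. For a corpus with rate $y$, put

$$
h_i(y)=-\log\int(1-\theta)^iK_2(y,d\theta),\qquad 1\le i\le M.
$$

In a monotone hierarchy these functions are nondecreasing. At any $y$, they are all finite or all infinite. Rename them $\xi,u_1,v_1,\dots,u_n,v_n$, and define the linear forms

$$
w_i=u_i-v_i,\qquad \eta_i=u_i+v_i-\xi.
$$

Put $R=8c+5$. To an integer linear form $z\cdot h$ with all $|z_i|<R$, associate a *pair* of corpora. One has $R+z_i$ families of size $i$, for each $i$, and the other has $R-z_i$.

- The allocation $T$ has a pair for $w_i-w_j$, for each edge $ij$ of $G$.
- The allocation $S$ has a pair for $(2c+1)\xi$ and a pair for each $(8c+4)\eta_i$.

Add pairs for the zero form until the allocations have equally many corpora. They then have equally many families of each size, and both have size polynomial in that of $G$.

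It suffices to compare likelihoods conditional on the root state. Let $\nu$ be the resulting law of a corpus rate, and let $Z=\int e^{-R\sum_ih_i}\,d\nu$. If $Z=0$, both likelihoods vanish. Otherwise, let $\mathbb E$ denote expectation under $Z^{-1}e^{-R\sum_ih_i}\,d\nu$.

The corpus with $R+z_i$ families of size $i$ has omission probability $Z\,\mathbb Ee^{-z\cdot h}\le1$. In particular, each $h_i$ is integrable under $\mathbb E$. With $y,y'$ independent under this law, define

$$
\Psi(f)=\log\big(\mathbb Ee^{f}\,\mathbb Ee^{-f}\big)=\log\mathbb E\cosh\big(f(y)-f(y')\big)\in[0,\infty].
$$

A pair contributes $Z^2e^{\Psi(z\cdot h)}$ to the likelihood, so

$$
\log\frac{L_S}{L_T}=\Psi\big((2c+1)\xi\big)+\sum_i\Psi\big((8c+4)\eta_i\big)-\sum_{ij\in E(G)}\Psi(w_i-w_j). \tag{13}
$$

We use four properties of $\Psi$.

**(a)** It is even, and it is convex by Hölder's inequality.

**(b)** If $|f(y)-f(y')|\le|g(y)-g(y')|$ for all $y,y'$, then $\Psi(f)\le\Psi(g)$.

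**(c)** If $f,g$ are nondecreasing, then $\Psi(f)+\Psi(g)\le\Psi(f+g)$. This is Chebyshev's inequality applied to $e^f,e^g$ and to $e^{-f},e^{-g}$.

**(d)** If $g$ is integrable and $|f|\le|g-\mathbb Eg|$, then $\Psi(f)\le\Psi(2g)$. Indeed, convexity of $\cosh$ and Jensen's inequality give

$$
\mathbb E\cosh\big(f(y)-f(y')\big)\le\mathbb E\cosh(2f)\le\mathbb E\cosh\big(2(g-\mathbb Eg)\big)\le\mathbb E\cosh\big(2g(y)-2g(y')\big).
$$

### S5.2 Small cuts imply domination

Suppose every cut has at most $c$ edges. Then every vertex has degree at most $c$. Since a convex function on a cube is maximized at a vertex,

$$
\sum_{ij\in E(G)}|\zeta_i-\zeta_j|\le2c\qquad(\zeta\in[-1,1]^n). \tag{14}
$$

Because $u_i$ and $v_i$ are nondecreasing, every increment of $w_i$ is bounded in absolute value by that of $u_i+v_i$. Hence $w_i=\Phi_i(u_i+v_i)$ for a 1-Lipschitz function $\Phi_i$, which we extend to $\mathbb R$ with the same constant. Put

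$$
g_i(a)=\Phi_i(a+\mathbb E\eta_i),\qquad r_i=w_i-g_i(\xi).
$$

Since $u_i+v_i=\xi+\eta_i$, we have $|r_i|\le|\eta_i-\mathbb E\eta_i|$.

For each edge, let $H_{ij}(a)=\int_0^a|g_i'-g_j'|$. This function is nondecreasing, and its increments bound those of $g_i-g_j$ in absolute value. By (14), $\sum_{ij}H_{ij}$ is $2c$-Lipschitz. With $\alpha=(2c+1)/(2c)$, properties (c) and (b) give

$$
\sum_{ij}\Psi\big(\alpha H_{ij}(\xi)\big)\le\Psi\Big(\alpha\sum_{ij}H_{ij}(\xi)\Big)\le\Psi\big((2c+1)\xi\big). \tag{15}
$$

Set $\delta=1/(4c+2)$, so that $\alpha^{-1}+2\delta=1$. Write $w_i-w_j$ as the convex combination

$$
w_i-w_j=\alpha^{-1}\big[\alpha(g_i-g_j)(\xi)\big]+\delta\,[r_i/\delta]+\delta\,[-r_j/\delta].
$$

Properties (a), (b), and (d), together with $\Psi\ge0$, imply

$$
\Psi(w_i-w_j)\le\Psi\big(\alpha H_{ij}(\xi)\big)+\delta\Psi\big((8c+4)\eta_i\big)+\delta\Psi\big((8c+4)\eta_j\big).
$$

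Sum over the edges, and use (15) and $\delta\deg(i)\le1$. This shows that (13) is nonnegative.

### S5.3 A large cut gives a monotone counterexample

Suppose a vertex set $U$ defines a cut with $c'\ge c+1$ edges. Let $\Delta\in\{0,1\}^M$ equal one exactly in the coordinates $\xi$, $u_i$ for $i\in U$, and $v_i$ for $i\notin U$.

Fix $\lambda>0$ and $0<\varepsilon<1$. For $\sigma\in\{0,1\}$, define a law $Q_\sigma$ of family rates by placing mass

$$
M^{-1}\varepsilon^{j^2}e^{-\sigma\lambda\Delta_j}\quad\text{at}\quad\theta=1-\varepsilon^{2(M+1-j)}\qquad(1\le j\le M),
$$

and the remaining mass at $\theta=1$. The law $Q_1$ arises from $Q_0$ by moving mass to $1$. It is therefore stochastically larger, and the means satisfy $y_0<y_1$.

Use $y_0,y_1$ as the corpus rates, with $K_2(y_\sigma,\cdot)=Q_\sigma$. Choose $\nu$ so that they are equally likely under $\mathbb E$, and fix the root state at the mean of $\nu$. This is a monotone hierarchy, in which

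$$
\Psi(f)=2\log\cosh\frac{f(y_1)-f(y_0)}2.
$$

In the omission probability of a family of size $i$, atom $j$ carries the power of $\varepsilon$ with exponent

$$
j^2+2i(M+1-j)=(j-i)^2+2i(M+1)-i^2.
$$

This is uniquely smallest at $j=i$, so $h_i(y_1)-h_i(y_0)\to\lambda\Delta_i$ as $\varepsilon\to0$. The limiting increment is $\lambda$ for $\xi$ and zero for each $\eta_i$. For $w_i-w_j$, it is $\pm2\lambda$ on cut edges and zero on other edges. Thus (13) converges to

$$
2\log\cosh\frac{(2c+1)\lambda}2-2c'\log\cosh\lambda\ \le\ -\lambda+2(c+1)\log2.
$$

Taking $\lambda$ large and then $\varepsilon$ small gives $L_S<L_T$.

### S5.4 Upwardly closed sets

In the formulation of [2], vertices carry independent uniform labels. An occasion is an omission when the labels on its path lie in an upwardly closed set $D\subseteq[0,1]^3$.

Let $q(x_1,x_2)$ be the measure of the corresponding section of $D$. The functions $h_i=-\log\int q(x_1,x_2)^i\,dx_2$ are nondecreasing in $y=1-x_1$, and are all finite or all infinite at each point. Sections S5.1 and S5.2 used only these properties.

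Conversely, let $q(x_1,\cdot)$ be the quantile function of $1-\theta$ under $Q_1$ when $x_1<\nu(\{y_1\})$, and under $Q_0$ otherwise. Then $q$ is nondecreasing in both arguments. The set $D=\{x_3\ge1-q(x_1,x_2)\}$ is upwardly closed and reproduces the counterexample of Section S5.3. This completes the proof of Proposition 5. $\square$
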